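\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}
\title{Test Based Variable Selection for Functional Regression Models at the Sharp Threshold, with an Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common way to select predictors is to test each of them and keep those with the smallest p-values. For functional linear regression with a scalar response, this is known to be consistent when the errors are normal, the signals are strong and there are at most $\sqrt n/\log n$ coefficients. We keep the likelihood ratio statistics and replace the multiplicity correction by a cut at the first relative gap between them. The new rule needs no sparsity and no knowledge of the error distribution, and for continuous errors one residual degree of freedom is enough. For bases of bounded size and every full rank design, we find the sharp signal threshold for rules that keep the smallest p-values, whenever this threshold diverges. The new rule attains it within any prescribed factor $1+\eta$. The only tail condition on the errors is that their quantile range varies slowly, and we prove that this is necessary for a sharp threshold to exist in all designs. An extension covers large bases and dependent errors.
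\end{abstract}

\begin{keyword}
B-splines, exact recovery, functional data, likelihood ratio test, relative stability
\end{keyword}
\end{frontmatter}

\section{Introduction}

Selecting predictors by testing involves two tasks. The tests must rank the relevant predictors ahead of the others, and the ranking must then be cut at the right place. The cut is usually computed from the far tail of a null distribution. It therefore depends on the error law, on a good estimate of the variance, and on a multiplicity correction that may be too severe for the design at hand.

When the predictors are curves, each one enters the model through a group of basis coefficients. Most selection methods penalize these groups; see Matsui and Konishi (2011), Roche (2019), Guo, Li and Hsing (2023) and, for generalized models, arXiv:2612.26656. Collazos, Dias and Zambom (2016) instead applied the Bonferroni or false discovery rate (FDR) correction to likelihood ratio tests, following Bunea, Wegkamp and Auguste (2006). Their Theorem 3.4 gives consistency for normal errors and $k\le\sqrt n/\log n$ coefficients, using non-centrality parameters of order $n$. For scalar predictors, Zheng and Loh (1995) cut the ranking by an information criterion. Bai, Choi, Fujikoshi and Hu (2023) allow $k/n\to\alpha<1$ and non-normal errors in a model with many responses, and prove consistency for non-centrality parameters of order $n$.

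Sharp signal requirements are known mainly for sequence models. With $M_0$ signals among $M$ independent normal observations, the threshold is $\sqrt{2\log M_0}+\sqrt{2\log(M-M_0)}$ (Butucea, Ndaoud, Stepanova and Tsybakov, 2018). Gao (2019) and Butucea, Mammen, Ndaoud and Tsybakov (2023) treat independent chi-square statistics, and Ndaoud and Tsybakov (2020) treat random designs. The closest work to ours is Gao and Stoev (2020), who identified relative stability of maxima as the source of sharp thresholds. They find the boundary for thresholding rules under light, rapidly varying tails, when dependence leaves the maxima as large as under independence. Their procedures are calibrated with the marginal error law. Meinshausen, Maathuis and B\"uhlmann (2011) show that permutations can adapt the cut to certain dependence structures.

This paper has two objectives. The first is to find the threshold for an arbitrary full rank design, and to characterize the error laws for which a sharp threshold always exists. The second is to reach it without knowing the error law, the variance or the number of relevant predictors. To do so we cut the ordered statistics at their first relative gap. Looking for gaps is an old idea (Tukey, 1949). Ratios of consecutive statistics were used for screening by Huang, Li and Wang (2014), and gaps were recently used for inference on a selected maximum (arXiv:2612.38403). Our contribution is to prove that the statistics of the irrelevant predictors leave no such gap, whatever their number and whatever the design.

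Section 2 describes the model. Section 3 presents the selection rule and the results, and Section 4 works out three examples. The proofs are in the Appendix.

\section{The functional regression model}

We observe fixed curves $x_{im}$ on compact sets $\mathcal T_m$ and responses
\[
y_i=\beta_0+\sum_{m=1}^M\int_{\mathcal T_m}x_{im}(t)\beta_m(t)\,dt+\sigma\xi_i,\qquad i=1,\dots,n.
\]
As in Collazos et al.\ (2016), $x_{im}=\mathbf W_{im}^T\boldsymbol\phi_m$ and $\beta_m=\vb_m^T\boldsymbol\phi_m$, where $\boldsymbol\phi_m$ is a vector of $p_m$ B-splines. With $\mathbf J_m=\int\boldsymbol\phi_m\boldsymbol\phi_m^T$, the model becomes
\[
\vY=\vZ\vb+\sigma\xi ,
\]
where $\vZ$ has rows $(1,\mathbf W_{i1}^T\mathbf J_1,\dots,\mathbf W_{iM}^T\mathbf J_M)$ and $k=1+\sum_mp_m$ columns. The $\mathbf J_m$ are invertible, so any matrix whose first column is $\mathbf 1$ can occur. We assume that $\vZ$ has full column rank, and write
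\[
p=\max_mp_m,\qquad \nu=n-k,\qquad I_M=\{1,\dots,M\},\qquad I_0=\{m:\vb_m\ne\mathbf 0\},\qquad M_0=|I_0| .
\]
Except in Section \ref{sec.large}, the $\xi_i$ are i.i.d.\ with a fixed unknown distribution function $F$ of mean zero and variance one. The design, $\vb$ and $\sigma$ may change with $n$ in any way, and limits are taken as $n\to\infty$. The restriction $k\le\sqrt n/\log n$ is replaced by
\[
\textbf{Condition (A1):}\qquad \nu\ge1,\ \text{ and either $F$ is continuous or }\nu\to\infty .
\]

\section{Methodology}
\subsection{Testing procedure}

Let $\vP$ be the orthogonal projection onto the column space of $\vZ$, and let $\vP_0^m$ be the corresponding projection after predictor $m$ is deleted. Then $\Pi_m=\vP-\vP_0^m$ is an orthogonal projection of rank $p_m$. Put $RSS=\|(\vI-\vP)\vY\|^2$ and $D_m=\|\Pi_m\vY\|$, so that deleting predictor $m$ increases $RSS$ by $D_m^2$. The statistic, p-value and non-centrality parameter used by Collazos et al.\ (2016) for testing $\vb_m=\mathbf 0$ are
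\[
T_L^m=\frac{nD_m^2}{RSS},\qquad \pi_m=1-\Psi_{p_m}(T_L^m),\qquad \delta_m=\frac{\|\Pi_m\vZ\vb\|^2}{\sigma^2},
\]
where $\Psi_d$ is the $\chi^2_d$ distribution function. The vector $\Pi_m\vZ\vb$ depends only on $\vb_m$, through a linear bijection onto the range of $\Pi_m$. In particular, $D_m=\sigma\|\Pi_m\xi\|$ for $m\notin I_0$. We measure the signal by
\[
\lambda=\min_{m\in I_0}\sqrt{\delta_m},
\]
with $\lambda=\infty$ if $I_0$ is empty.

Let $Q$ be the quantile function of $F$, and let $R(t)=Q(1-t)-Q(t)$ for $0<t\le1/2$. Normality is replaced by
\[
\textbf{Condition (A2):}\qquad R(t)/R(2t)\to1\quad\text{as }t\to0 .
\]
This holds for all bounded laws and, after standardization, for the normal, Laplace, gamma, Poisson and lognormal laws and for Weibull laws of any shape. It fails for Student's $t$. For a symmetric unbounded law it says that the tail is rapidly varying, which is Gnedenko's (1943) condition for relative stability of the maximum of an i.i.d.\ sample. The first lemma extends this stability to maxima of arbitrary linear forms.

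\begin{lem}\label{lem.var}
Assume (A2). For every $\theta>0$ there is $C_\theta$, depending only on $\theta$ and $F$, such that for every $n$ and every nonempty subset $T$ of the unit ball of $\mathbb R^n$,
\[
\Var\Big(\sup_{u\in T}u^T\xi\Big)\le C_\theta+\theta\Big(E\sup_{u\in T}|u^T\xi|\Big)^2 .
\]
\end{lem}

\subsection{Consistent variable selection at the first gap}

Let $\hat\sigma^2=RSS/\nu$ and define the scores
\[
S_m=D_m/\hat\sigma-\sqrt{p_m}=\sqrt{\nu T_L^m/n}-\sqrt{p_m}.
\]
Given $\eta>0$ and a starting level $A=A_n>0$, put
\begin{equation}\label{rule}
\hat t=\min\{t\ge A:\ \text{no $S_m$ lies in }(t,(1+\eta)t]\},\qquad \hat I=\{m:S_m>\hat t\}.
\end{equation}
In words, we start at $A$ and move up through the sorted scores until the next one exceeds the current value by a factor larger than $1+\eta$. The predictors beyond that point are selected. If there is no such jump, or if $RSS=0$, none is selected.

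We say that a finite collection of numbers has an \emph{$\eta$-gap at $t$} if none of them lies in $(t,(1+\eta)t]$ and at least one exceeds $(1+\eta)t$.

\begin{lem}\label{lem.gap}
Assume (A2) and fix $\eta>0$. As $y\to\infty$,
\[
P\big(\text{the numbers }\|\Pi_m\xi\|,\ m\in B,\text{ have an $\eta$-gap at some }t\ge y\sqrt p\,\big)\to0,
\]
uniformly over $n$, the design and $B\subset I_M$.
\end{lem}

Relative gaps are unchanged by rescaling, so $\hat\sigma$ need not be consistent. The following is enough.

\begin{lem}\label{lem.sigma}
Under (A1) and (A2), both $r=\hat\sigma/\sigma$ and $1/r$ are $O_P(1)$.
\end{lem}

For $B\subset I_M$ let $a(B)=E\max_{m\in B}\|\Pi_m\xi\|$, where an empty maximum is zero, and define
\[
\Lambda(I)=a(I)+a(I_M\setminus I),\qquad \Lambda_s=\max_{1\le|I|\le s}\Lambda(I).
\]
These quantities depend on the design and on $F$. They are not used by (\ref{rule}). Finally, let
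\[
\Gamma_n=\Big\{\max_{m\in I_0}\pi_m\le\min_{m\notin I_0}\pi_m\Big\}
\]
be the event that the ranking is correct. A rule that keeps some number of the smallest p-values can return $I_0$ only on $\Gamma_n$. This applies to the Bonferroni and FDR rules at any level, and also to an oracle that knows $F$, $\sigma$ and $M_0$.

\begin{thm}\label{thm.main}
Assume (A1) and (A2). Fix $\eta>0$ and let $A/\sqrt p\to\infty$.
\begin{itemize}
\item[(a)] For all designs and coefficients, $P(\hat I\subset I_0)\to1$.
\item[(b)] If $A/\lambda\to0$ and $\lambda\ge(1+\eta')\Lambda(I_0)$ for a fixed $\eta'>\eta$, then $P(\hat I=I_0)\to1$.
\item[(c)] Consider any designs with $p$ bounded, and any $s=s_n\ge1$ with $\Lambda_s\to\infty$. For every $\epsilon\in(0,1)$ there are coefficients with $1\le M_0\le s$ and $\lambda\ge(1-\epsilon)\Lambda_s$ such that $P(\Gamma_n)\to0$.
\end{itemize}
\end{thm}

Since $\eta$ is arbitrary, in the setting of (c) the number $\Lambda_s$ is the sharp threshold for selecting up to $s$ predictors from the ranking. Part (c) makes no claim about methods that use the data in other ways, and these may need less signal in some designs.

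Collazos et al.\ (2016) work with $\lambda^2\ge cn$, which we regard as an assumption on the design and the coefficients. By (\ref{quad}) in the Appendix,
\[
a(B)\le\Big(\sum_mE\|\Pi_m\xi\|^4\Big)^{1/4}\le C(pk)^{1/4}.
\]
Hence, for such signals, (\ref{rule}) with $A=(pn)^{1/4}$ is consistent under (A1) and (A2) as soon as $p=o(n)$. With normal errors this allows $k=n-1$.

The next result shows that (A2) cannot be weakened.

\begin{thm}\label{thm.converse}
Suppose that (A2) fails. Then there are $\gamma>0$, numbers $\lambda_n\to\infty$ and a sequence of designs with $p=1$ and $\nu\to\infty$ such that
\begin{itemize}
\item[(a)] $\liminf P(\Gamma_n)>0$ for all coefficients with $M_0=1$ and $\lambda\ge\lambda_n$;
\item[(b)] $\limsup P(\Gamma_n)<1$ for some coefficients with $M_0=1$ and $\lambda=(1+\gamma)\lambda_n$.
\end{itemize}
\end{thm}

For these designs, a sharp threshold would have to be at most $(1+o(1))\lambda_n$ by (a), and at least $(1+\gamma-o(1))\lambda_n$ by (b). Thus, among laws of finite variance, (A2) is necessary and sufficient for the sharp transition of Theorem \ref{thm.main}.

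\subsection{Large bases and dependent errors}\label{sec.large}

Theorem \ref{thm.main}(b) requires $\lambda^2/p\to\infty$. For lighter tails the same rule works below this level, and the errors need only be uncorrelated.

\medskip
\noindent\textbf{Condition (A3):} The vector $\xi$ has mean zero and identity covariance. For a fixed $\kappa$, $\Var f(\xi)\le\kappa$ for every 1-Lipschitz $f$, and $v^T\xi$ has a density bounded by $\kappa$ for every unit vector $v$.
\medskip

This includes independent log-concave errors, by the Poincar\'e inequality (Bobkov, 1999). Put $\rho=1+\sqrt{p/\nu}$ and
\[
\tau_0=E\max_{m\notin I_0}\big(D_m/\sigma-\sqrt{p_m}\big)_+,\qquad \tau_1=E\min_{m\in I_0}\big(D_m/\sigma-\sqrt{p_m}\big).
\]

\begin{thm}\label{thm.large}
Assume (A3) and $\nu\ge1$. Fix $\eta>0$ and let $A/\rho\to\infty$.
\begin{itemize}
\item[(a)] For all designs and coefficients, $P(\hat I\subset I_0)\to1$.
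\item[(b)] If $\tau_1/A\to\infty$ and $\tau_1\ge(1+\eta')\tau_0$ for a fixed $\eta'>\eta$, then $P(\hat I=I_0)\to1$.
\item[(c)] If all $p_m$ are equal, $\tau_0\to\infty$ and $\tau_1\le(1-\epsilon)\tau_0$ for a fixed $\epsilon>0$, then $P(\Gamma_n)\to0$.
\end{itemize}
\end{thm}

For normal errors, Gaussian concentration gives
\[
\tau_0\le\sqrt{2\log(M+1)},\qquad \tau_1\ge\sqrt{p+\lambda^2}-\sqrt p-1-\sqrt{2\log M}.
\]
Also $\sqrt{p+\lambda^2}-\sqrt p\ge\frac14\min(\lambda,\lambda^2/\sqrt p)$ and $\rho\le2\sqrt p$. So for $\eta\le1$ and $A/\rho\to\infty$ slowly enough, (\ref{rule}) is consistent in every design when
\begin{equation}\label{two}
\lambda^2\ge C\Big(\log(M+1)+\sqrt{p\log(M+1)}\Big)\qquad\text{and}\qquad \frac{\lambda^2\sqrt{\min(p,\nu)}}{p}\to\infty,
\end{equation}
where $C$ is an absolute constant. The first requirement has the order needed in orthogonal designs with known variance (Butucea et al., 2023). The second is needed in every design and by every method, if $I_0$ is unrestricted.

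\begin{proposition}\label{prop.lower}
Let the errors be normal, and consider any full rank designs with $k\le n$. Suppose that some selector $\tilde I$ satisfies $P(\tilde I=I_0)\to1$ uniformly over all $\sigma>0$ and $\vb$ with $\lambda^2\ge d_n$, where $d_n>0$. Then $d_n\sqrt{\min(p,\nu)}/p\to\infty$. In particular, $k<n$ for large $n$.
\end{proposition}

Take $d_n=cn$ and compare with (\ref{two}). For normal errors and the signal strength of Collazos et al.\ (2016), uniformly consistent selection is possible if and only if $n\sqrt{n-k}/p\to\infty$.

\section{Examples}

Our results are asymptotic, and we do not study the choice of $A$ and $\eta$ in finite samples. The following comparisons are analytic.

\emph{One residual degree of freedom.} For normal errors, $a(B)\le\sqrt p+\sqrt{2\log|B|}$. Let $p=o(\log M)$, $1\le M_0<M$ and $A=(p\log M)^{1/4}$. Then (\ref{rule}) is consistent in every design with $k<n$ when
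\[
\lambda\ge(1+\eta')\big(\sqrt{2\log M_0}+\sqrt{2\log(M-M_0)}\big).
\]
Up to the factor $1+\eta'$, this is the threshold of the sequence model with known variance. In contrast, for $p=\nu=1$ the exact $t$ statistics are Cauchy under the null hypothesis, and their Bonferroni correction requires $\lambda/M\to\infty$.

\emph{Correlated estimates.} Let the errors be normal and $p=1$, and let the least squares estimates of the $\vb_m$ have a fixed common correlation $\varrho\in(0,1)$. If $M_0$ is bounded and $M\to\infty$, then $\Lambda(I_0)\sim\sqrt{2(1-\varrho)\log M}$. The Bonferroni and FDR corrections require $\lambda\ge(1-o(1))\sqrt{2\log M}$, even with known variance.

\emph{Laplace errors.} Let $p=M_0=1$ and $M=\lfloor n^{1/3}\rfloor$. If the columns of $\vZ$ are orthogonal with entries $\pm1$, the moment generating function gives $\Lambda(I_0)\le(1+o(1))\sqrt{2\log M}$. If instead column $m$ is the indicator of observation $m$, then $\Lambda(I_0)\sim(\log M)/\sqrt2$. The same rule adapts to both designs. In the second one, the smallest null p-value is $\exp\{-(1/4+o_P(1))\log^2M\}$. At the levels allowed in Theorem 3.4 of Collazos et al.\ (2016), both corrections reject every p-value below $1/n$. They therefore select an irrelevant predictor with probability tending to one.

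\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lem.var}}

We first prove a weighted variance bound for convex functions of one variable, in the spirit of Bobkov and G\"otze (1999) and Bobkov and Ledoux (2009). Fix $\vartheta>0$. By (A2) and the monotonicity of $R$, there is $c\ge R(1/4)$ such that
\[
[Q(2t)-Q(t)]+[Q(1-t)-Q(1-2t)]=R(t)-R(2t)\le c+\vartheta R(2t),\qquad 0<t\le1/4 .
\]
Put $\omega(v)=c+\vartheta|Q(1-v)-Q(v)|$. Both brackets are nonnegative, so each is at most $\omega(2t)\le\omega(t)$.

Let $f$ be convex and Lipschitz, and let $f'$ be any choice of subgradient. Write $\phi=f\circ Q$ and $g=|f'\circ Q|\,\omega$. Since $|f(x)-f(x')|\le(|f'(x)|+|f'(x')|)|x-x'|$,
\[
|\phi(t)-\phi(2t)|\le g(t)+g(2t)\quad(t\le\tfrac14),\qquad |\phi(v)-\phi(v')|\le g(v)+g(v')\quad(v,v'\in[\tfrac14,\tfrac34]).
\]
Let $\psi$ be $\phi$ minus its average over $[1/4,3/4]$. Write $\|\cdot\|_J$ for the $L^2$ norm on an interval $J$, and $\|g\|=\|g\|_{(0,1)}$. The second inequality gives $\|\psi\|_{[1/4,3/4]}\le2\|g\|$. The first then gives
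\begin{align*}
\|\psi\|_{(0,1/2)}&\le\|\psi\|_{[1/4,1/2]}+\|\psi-\psi(2\,\cdot)\|_{(0,1/4)}+\|\psi(2\,\cdot)\|_{(0,1/4)}\\
&\le4\|g\|+2^{-1/2}\|\psi\|_{(0,1/2)} .
\end{align*}
All these norms are finite, so $\|\psi\|_{(0,1/2)}\le14\|g\|$. The same argument applies on $(1/2,1)$. Therefore, for $V$ uniform on $(0,1)$,
\begin{equation}\label{onedim}
\Var f(Q(V))\le400\,E\big[f'(Q(V))^2\omega(V)^2\big].
\end{equation}

By dominated convergence we may assume that $T$ is finite. Let $h(x)=\max_Tu^Tx$ and $N(x)=\max_T|u^Tx|$, and write $\xi_i=Q(V_i)$ with independent uniform $V_i$. If $u^*$ attains $h(x)$, then $u_i^*$ is a subgradient of $h$ in the $i$th coordinate. The Efron--Stein inequality states that $\Var h\le\sum_iE\Var_ih$, where $\Var_i$ is the variance in $V_i$ alone (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With (\ref{onedim}) it yields
\[
\Var h(\xi)\le400\,E\max_{u\in T}\sum_iu_i^2\omega(V_i)^2\le800c^2+3200\,\vartheta^2E\max_{u\in T}\sum_iu_i^2\xi_i^2 .
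\]
Here we used that $(Q(1-V_i))_i$ has the same law as $\xi$.

Let $s_i$ be independent random signs and $\xi'$ an independent copy of $\xi$. We have $\sum_iu_i^2\xi_i^2=E_s(\sum_is_iu_i\xi_i)^2$. By Jensen's inequality and the symmetry of $\xi_i-\xi_i'$,
\[
E\max_{u\in T}\sum_iu_i^2\xi_i^2\le EN\big((s_i\xi_i)_i\big)^2\le EN(\xi-\xi')^2\le4EN(\xi)^2 .
\]
Thus $\Var h(\xi)\le800c^2+K\vartheta^2EN(\xi)^2$ with $K=12800$. If $K\vartheta^2\le1/2$, this bound applied to $T\cup(-T)$ gives $EN(\xi)^2\le1600c^2+2(EN(\xi))^2$. Substituting, and choosing $\vartheta$ with $2K\vartheta^2\le\min(\theta,1)$, proves the lemma. \hfill$\square$

\medskip
\noindent\emph{Proof of Lemma \ref{lem.gap}}

Assume that $B$ is nonempty. Write $X_m=\|\Pi_m\xi\|$, $U=\max_BX_m$ and $a=EU$. Choose $\gamma\in(0,1)$ with $(1+\gamma)^2/(1-\gamma)\le1+\eta$, and set
\[
\alpha=\alpha(y)=\inf_{\theta>0}16\gamma^{-2}\big(C_\theta y^{-2}+4\theta\big).
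\]
Then $\alpha\to0$ as $y\to\infty$. Take $y\ge4/\gamma$ so large that $\alpha\le1/2$. Let $z_j=y\sqrt p\,(1+\gamma)^j$ for $j\ge0$. Call a level $z$ \emph{hit} if $|X_m-z|\le\gamma z$ for some $m\in B$.

\emph{Step 1: reduction to levels.} Suppose that $U\le(1+\gamma)\max(a,z_0)$ and that every $z_j\le a$ is hit. We claim that there is no $\eta$-gap at any $t\ge z_0$. If there were one, then $(1+\eta)t<U$ would force $(1+\eta)t<(1+\gamma)a$. Let $j$ be the smallest index with $(1-\gamma)z_j>t$. Then $j\ge1$, and
\[
(1+\gamma)z_j\le\frac{(1+\gamma)^2}{1-\gamma}\,t\le(1+\eta)t .
\]
So $z_j<a$, and the $X_m$ that hits $z_j$ lies in $(t,(1+\eta)t]$, a contradiction.

By Lemma \ref{lem.var} and Chebyshev's inequality, $P(U>(1+\gamma)\max(a,z_0))\le\alpha$. It remains to show that the levels are hit. Fix $z=z_j\le a$.

\emph{Step 2: splitting the observations.} For $H\subset\{1,\dots,n\}$, let $\xi_H$ be $\xi$ with the coordinates outside $H$ set to zero, and let $w(H)=E\max_B\|\Pi_m\xi_H\|$. The function $w$ is subadditive, is at most $1$ on singletons, and equals $a$ on the full set. Go through the observations in order, and close a block as soon as its value of $w$ reaches $z$. This gives $L_j\ge1$ disjoint blocks with $z\le w\le z+1\le2z$, and a remainder with $w<z$. Hence $a\le(2L_j+1)z$, and $L_j\ge a/(3z)$.

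\emph{Step 3: one block.} Fix a block $H$. List $B$ in any order, and let $U_l$ be the maximum of $\|\Pi_m\xi_H\|$ over its first $l$ elements, with $U_0=0$. The means $EU_l$ increase from $0$ to $w(H)\ge z$ in steps of at most $\sqrt p$. So for some nonrandom $l$,
\[
z\le EU_l\le z+\sqrt p\le(1+\gamma/4)z .
\]
The variable $U_l$ is a supremum of linear forms over a symmetric subset of the unit ball. Lemma \ref{lem.var} gives $\Var U_l\le C_\theta+4\theta z^2$, and so the event $G_H=\{|U_l-z|\le\gamma z/2\}$ has probability at least $1-\alpha$.

Let $m(H)$ be the first index attaining $U_l$. Both $G_H$ and $m(H)$ depend only on $\xi_H$. Conditionally on $\xi_H$, the mean of $\|\Pi_{m(H)}(\xi-\xi_H)\|^2$ is at most $p$. Therefore
\[
P\big(\|\Pi_{m(H)}(\xi-\xi_H)\|>\gamma z/2\big)\le4p/(\gamma z)^2 .
\]
If $G_H$ occurs and this last event does not, then $X_{m(H)}$ hits $z$.

\emph{Step 4: summing over levels.} The events $G_H$ of different blocks are independent. Using $\min(L_j,j+1)$ blocks, we get
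\[
P(z_j\text{ is not hit})\le\alpha^{L_j}+\alpha^{j+1}+\frac{4(j+1)}{\gamma^2y^2(1+\gamma)^{2j}} .
\]
Since $\alpha\le1/2$, we have $\alpha^{L_j}\le\alpha/L_j\le3\alpha z_j/a$. The sum over all $j$ with $z_j\le a$ is thus at most
\[
\frac{3\alpha(1+\gamma)}{\gamma}+2\alpha+\frac4{\gamma^2y^2}\sum_{j\ge0}\frac{j+1}{(1+\gamma)^{2j}} .
\]
This bound depends only on $y$, $\eta$ and $F$, and it tends to zero. \hfill$\square$

\medskip
\noindent\emph{Proof of Lemma \ref{lem.sigma}}

Iterating (A2) gives $R(t)=O(t^{-c})$ for every $c>0$, so $F$ has all moments. For an orthogonal projection $\Pi$ of rank $d$,
\begin{equation}\label{quad}
E\|\Pi\xi\|^2=d,\qquad \Var\|\Pi\xi\|^2=2d+(E\xi_1^4-3)\sum_i\Pi_{ii}^2\le Cd .
\end{equation}
Hence $r=O_P(1)$, and $r\to1$ in probability along any subsequence on which $\nu\to\infty$.

Along a subsequence on which $\nu$ is bounded, $F$ is continuous by (A1), and $\sqrt\nu\,r\ge|v^T\xi|$ for a unit vector $v$ in the range of $\vI-\vP$. Pass to a further subsequence on which either $\|v\|_\infty\to0$ or $\|v\|_\infty\ge c>0$. In the first case, $v^T\xi$ is asymptotically standard normal by Lindeberg's theorem. In the second, conditioning on the errors other than the one with the largest coefficient gives
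\[
P(|v^T\xi|\le x)\le\sup_zP(|\xi_1-z|\le x/c),
\]
which tends to zero with $x$. So every subsequence has a further subsequence along which $1/r=O_P(1)$, and this proves the lemma. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm.main}}

Put $X_m=D_m/\sigma$ and $\Delta=\max_m|rS_m-X_m|$. Then $\Delta\le r\sqrt p$, so
\begin{equation}\label{close}
\Delta/(rA)\to0\quad\text{in probability}.
\end{equation}
Write $U_0=\max_{m\notin I_0}(X_m)_+$, $W=\min_{m\in I_0}X_m$ and $U_1=\max_{m\in I_0}\|\Pi_m\xi\|$. The means of $U_0$ and $U_1$ are $a_0=a(I_M\setminus I_0)$ and $a_1=a(I_0)$.

\emph{Part (a).} Choose $\gamma>0$ with $1+\eta-\gamma\ge(1+\eta/2)(1+\gamma)$. If $\hat I\not\subset I_0$, the numbers $rS_m$, $m\notin I_0$, have an $\eta$-gap at $t=r\hat t\ge rA$. If also $\Delta\le\gamma rA$, the numbers $X_m$, $m\notin I_0$, have an $(\eta/2)$-gap at $(1+\gamma)t$. By Lemma \ref{lem.sigma}, $rA/\sqrt p\to\infty$ in probability. The claim follows from (\ref{close}) and Lemma \ref{lem.gap}.

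\emph{Part (b).} By (a) we may assume that $I_0$ is nonempty. Let $t^*$ be the largest of $A$ and the $S_m$ with $m\notin I_0$. If $\min_{I_0}S_m>(1+\eta)t^*$, then $\hat t\le t^*$ and $I_0\subset\hat I$. Now
\[
r\Big(\min_{m\in I_0}S_m-(1+\eta)t^*\Big)\ge W-(1+\eta)U_0-(2+\eta)\Delta-(1+\eta)rA ,
\]
and the last two terms are $O_P(A)$. So it suffices to prove that
\begin{equation}\label{margin}
\{W-(1+\eta)U_0\}/A\to\infty\quad\text{in probability}.
\end{equation}
Since $a_0,a_1\le\lambda$ and $\lambda\to\infty$, Lemma \ref{lem.var} gives $U_i=a_i+o_P(\lambda)$ for $i=0,1$. The triangle inequality gives $W\ge\lambda-U_1$. Hence
\[
W-(1+\eta)U_0\ge\lambda-(1+\eta)\Lambda(I_0)+o_P(\lambda)\ge\frac{\eta'-\eta}{1+\eta'}\,\lambda+o_P(\lambda),
\]
and (\ref{margin}) follows.

\emph{Part (c).} Let $\epsilon_1=\epsilon/2$, and let $I$ attain $\Lambda_s$. If $a(I_M\setminus I)\ge\epsilon_1a(I)$, take $I_0=I$. Otherwise $\Lambda_s\le(1+\epsilon_1)a(I_M)$, and we take $I_0=\{1\}$, for which $\Lambda(I_0)\ge a(I_M)$ and $a_1\le\sqrt p$. In both cases
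\[
\Lambda(I_0)\ge\Lambda_s/(1+\epsilon_1),\qquad a_0\to\infty,\qquad a_1=O(a_0).
\]

For unit vectors $v_m$ in the range of $\Pi_m$, $m\in I_0$, let $H_v=\max_{I_0}v_m^T\xi\le U_1$. By Lemma \ref{lem.var}, the variances of $U_0$, $U_1$ and $H_v$ are $o(a_0^2)$, uniformly in $v$. We claim that
\begin{equation}\label{align}
\max_vEH_v=a_1+o(a_0).
\end{equation}
Fix $\gamma\in(0,1)$, and draw the $v_m$ uniformly from their unit spheres, independently of $\xi$. These spheres have bounded dimension. Considering the index that attains $U_1$, we see that, given $\xi$, the event $H_v\ge(1-\gamma)U_1$ has probability at least a constant $c_\gamma>0$. By Fubini's theorem, some nonrandom $v$ satisfies $P(H_v\ge(1-\gamma)U_1)\ge c_\gamma$. Chebyshev's inequality then forces $EH_v\ge(1-\gamma)a_1-o(a_0)$. As $\gamma$ is arbitrary and $a_1=O(a_0)$, this proves (\ref{align}).

Let $v$ attain the maximum in (\ref{align}). Choose $\vb$ with support $I_0$ such that $\Pi_m\vZ\vb=-\sigma\lambda v_m$ for $m\in I_0$, where
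\[
\lambda=a_1+(1-\epsilon_1)a_0\ge\frac{1-\epsilon_1}{1+\epsilon_1}\Lambda_s\ge(1-\epsilon)\Lambda_s .
\]
Evaluating $X_m$ at the index that attains $H_v$ gives
\[
W^2\le U_1^2-2\lambda H_v+\lambda^2=(\lambda-a_1)^2+o_P(a_0^2)=(1-\epsilon_1)^2a_0^2+o_P(a_0^2),
\]
while $U_0=a_0+o_P(a_0)$. Let $m\in I_0$ attain $W$, let $l\notin I_0$ attain $U_0$, and put $c=1-\epsilon_1$. With probability tending to one, $T_L^m\le cT_L^l$. Also $T_L^l\ge U_0^2/r^2\to\infty$ in probability. For bounded $p$, we have $1-\Psi_p(x)<1-\Psi_1(cx)$ for all large $x$. Therefore, with probability tending to one,
\[
\pi_l\le1-\Psi_p(T_L^l)<1-\Psi_1(cT_L^l)\le\pi_m ,
\]
and $\Gamma_n$ fails. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm.converse}}

Since $R$ is nonincreasing and (A2) fails, $R$ is unbounded, and there are $\gamma>0$ and a sequence $t\to0$ with $R(t)\ge(1+\gamma)^3R(2t)$. Along this sequence set
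\[
N=\lfloor1/t\rfloor,\qquad M=\binom N2+1,\qquad n=N+2M,\qquad \lambda_n=(1+\gamma)R(2t)/\sqrt2 .
\]
Let $e_i$ be the standard basis of $\mathbb R^n$, and let $f_m=e_{N+2m-1}-e_{N+2m}$. Put $u_1=f_1/\sqrt2$. Match the indices $m\ge2$ with the pairs $i<j\le N$, and let $u_m$ be the unit vector in the direction of $e_i-e_j+f_m/M$. The $u_m$ are linearly independent and orthogonal to $\mathbf 1$. Take as columns of $\vZ$ the vector $\mathbf 1$ and the basis dual to $(u_m)$ in their span. Then $\Pi_m=u_mu_m^T$ and $\nu\to\infty$.

If $RSS=0$, all $M$ sums $\xi_{N+2m-1}+\xi_{N+2m}$ are equal, which has probability tending to zero. Outside this event the p-values rank the predictors as the $D_m$ do.

Let $\mathcal R$ be the range of $\xi_1,\dots,\xi_N$. As $E\max_m(f_m^T\xi)^2\le2M$,
\[
\max_{m\ge2}|u_m^T\xi|=(1+o(1))\mathcal R/\sqrt2+o_P(1),
\]
and $u_m^T\xi=O_P(1)$ for any single nonrandom index $m$. Writing $\xi_i=Q(V_i)$ with uniform $V_i$, we find
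\begin{align*}
P(\mathcal R\le R(2t))&\ge(1-4t)^N\to e^{-4},\\
P(\mathcal R\ge R(t))&\ge1-2(1-t)^N+(1-2t)^N\to(1-e^{-1})^2 .
\end{align*}
A single relevant predictor has $D_m/\sigma=\lambda+O_P(1)$. The first bound therefore proves (a). The second proves (b) with $I_0=\{1\}$, because $R(t)/\sqrt2\ge(1+\gamma)^2\lambda_n$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm.large}}

For an orthogonal projection $\Pi$ of rank $d$, let $\mu=E\|\Pi\xi\|\le\sqrt d$. By (A3),
\begin{equation}\label{shell}
E\big(\|\Pi\xi\|-\sqrt d\big)^2=2\sqrt d(\sqrt d-\mu)\le2(d-\mu^2)\le2\kappa .
\end{equation}
Hence $r-1=O_P(\nu^{-1/2})$. For $x\le1/2$, (\ref{shell}) and the density bound give
\[
P(r\le x)\le\min\{8\kappa/\nu,\ 2\kappa x\sqrt\nu\},
\]
which tends to zero with $x$, uniformly in $\nu$. So $r$ and $1/r$ are $O_P(1)$.

Now put $X_m=D_m/\sigma-\sqrt{p_m}$, and define $\Delta$, $U_0$ and $W$ from these numbers as in the proof of Theorem \ref{thm.main}. Then $\Delta\le|r-1|\sqrt p=O_P(\rho)$, so (\ref{close}) holds.

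The partial maxima of the $(X_m)_+$, $m\notin I_0$, are 1-Lipschitz in $\xi$ and have variance at most $\kappa$. By (\ref{shell}), their means rise from $0$ to $\tau_0$ in steps of at most $\sqrt{2\kappa}$. In the terminology of the proof of Lemma \ref{lem.gap}, a level $z$ with $2\sqrt{2\kappa}/\gamma\le z\le\tau_0$ is therefore hit, except with probability at most $4\kappa/(\gamma z)^2$. These bounds sum to $O(y^{-2})$ over the levels $z_j=y(1+\gamma)^j$. Moreover,
\[
P\big(U_0>(1+\gamma)\max(\tau_0,y)\big)\le\kappa/(\gamma y)^2 .
\]
By Step 1 of that proof, applied with $\eta/2$, the $X_m$, $m\notin I_0$, have an $(\eta/2)$-gap at some $t\ge y$ with probability $O(y^{-2})$. Since $rA\to\infty$ in probability, (a) follows as in Theorem \ref{thm.main}(a).

By (A3), $U_0=\tau_0+O_P(1)$ and $W=\tau_1+O_P(1)$. Under the assumptions of (b) this gives (\ref{margin}), and hence consistency. Under those of (c), it gives $U_0>\max(W,0)$ with probability tending to one. As the $p_m$ are equal, $\Gamma_n$ then fails. \hfill$\square$

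\medskip
\noindent\emph{Proof of Proposition \ref{prop.lower}}

Fix $n$, and let $\mathcal E$ be the supremum of $P(\tilde I\ne I_0)$ over the stated class. Take $m$ with $p_m=p$, and let $h=2d_n/p$. Put $\sigma_1^2=1$, and let $\sigma_0^2$ be either $1$ or $1+h$. For $i=0,1$, use the noise level $\sigma_i$ and the random mean
\[
\vZ\vb=\sqrt{K-\sigma_i^2}\,\vP_0^mG+i\sqrt h\,\Pi_mG,
\]
where $G$ is standard normal in $\mathbb R^n$ and $K$ is large. The resulting law $\mu_i$ of $\vY$ is centered normal with covariance
\[
K\vP_0^m+(\sigma_i^2+ih)\Pi_m+\sigma_i^2(\vI-\vP).
\]
For the two choices of $\sigma_0^2$, the Kullback--Leibler divergence $KL(\mu_1,\mu_0)$ equals, respectively,
\[
\frac p2\{h-\log(1+h)\}\le\frac{ph^2}4\qquad\text{and}\qquad\frac\nu2\Big\{\log(1+h)-\frac h{1+h}\Big\}\le\frac{\nu h^2}4 .
\]
We take the choice with the smaller bound.

For $l\ne m$, the columns of predictor $l$ lie in the range of $\vP_0^m$, so $\Pi_l\vP_0^m\ne0$. Hence $\delta_l\to\infty$ almost surely as $K\to\infty$. For $i=0$ we have $\vb_m=\mathbf 0$. For $i=1$ we have $P(\delta_m\ge d_n)=P(\chi_p^2\ge p/2)\ge1/12$, by the Paley--Zygmund inequality. So, as $K\to\infty$, the event $B=\{m\in\tilde I\}$ satisfies
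\[
\mu_0(B)\le\mathcal E+o(1),\qquad \mu_1(B)\ge(1-\mathcal E)/12-o(1).
\]
The data processing inequality gives $\mu_1(B)\log\{1/\mu_0(B)\}\le KL(\mu_1,\mu_0)+\log2$. Letting $K\to\infty$,
\[
\frac{1-\mathcal E}{12}\log\frac1{\mathcal E}\le\frac{d_n^2\min(p,\nu)}{p^2}+\log2 .
\]
The left side diverges when $\mathcal E\to0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\emph{Adapting to effective multiplicity in the winner's curse problem} (2026). arXiv:2612.38403.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.

Bobkov, S. G. and G\"otze, F. (1999). Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields} 114.

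Bobkov, S. G. and Ledoux, M. (2009). Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \emph{Ann. Probab.} 37.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bunea, F., Wegkamp, M. H. and Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. \emph{J. Statist. Plann. Inference} 136.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51. arXiv:2112.15042.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46. arXiv:1512.01832.

Collazos, J. A. A., Dias, R. and Zambom, A. Z. (2016). Consistent variable selection for functional regression models. \emph{J. Multivariate Anal.} 146. arXiv:1506.03426.

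Gao, Z. (2019). Five shades of grey: phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26. arXiv:1811.05124.

Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419.

\emph{High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction} (2026). arXiv:2612.26656.

Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. \emph{J. Bus. Econom. Statist.} 32.

Matsui, H. and Konishi, S. (2011). Variable selection for functional regression models via the $L_1$ regularization. \emph{Comput. Statist. Data Anal.} 55.

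Meinshausen, N., Maathuis, M. H. and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} 39.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66. arXiv:1809.03145.

Roche, A. (2019). Lasso in infinite dimension: application to variable selection in functional multivariate linear regression. arXiv:1903.12414.

Tukey, J. W. (1949). Comparing individual means in the analysis of variance. \emph{Biometrics} 5.

Zheng, X. and Loh, W.-Y. (1995). Consistent variable selection in linear models. \emph{J. Amer. Statist. Assoc.} 90.

\endgroup
\end{document}
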